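# Round Complexity of Regression with Vector-valued Outputs under Quantization and Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with $m$ correlated outputs, alternating minimization approaches the error of the maximum likelihood estimator (MLE) that knows the noise covariance. Its original analysis uses a logarithmic number of rounds, each with $n$ fresh samples. We show that repeated rounds are necessary for every procedure that keeps only $B$ bits of each sample, however those bits are computed. For Gaussian data with $m\ge17$, the worst-case squared error after $T$ rounds is at least of order $m^{-2}(1+C2^{12B/m}n/m)^{-T}$. For a single coefficient and noise condition number $O(\kappa)$, the number of rounds needed to match the MLE is
$$\Theta\Big(1+\frac{\log\kappa}{\log(n/m)+B/m}\Big),$$
provided $\kappa\ge m^2$, $B\ge10m$ and $n\gtrsim m+\log^2\kappa$. With known covariance, one round and one bit per sample suffice. We also determine the number of rounds under local privacy, where samples may be reused, once the sample size exceeds a polynomial in $m$, $\log\kappa$ and the inverse privacy parameter.

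## 1 Introduction

Correlated noise can make a regression problem much easier. In the pooled model $\mathbf y_i=X_i\mathbf w_*+\boldsymbol\eta_i$, with standard Gaussian $X_i\in\mathbb R^{m\times d}$ and $\boldsymbol\eta_i\sim\mathcal N(0,\Sigma_*)$, the MLE that knows $\Sigma_*$ has squared error of order $d/(n\operatorname{tr}\Sigma_*^{-1})$. Jain and Tewari [1] obtain this error, up to a logarithm, without knowing $\Sigma_*$. Their procedure, AltMin, alternates between estimating the covariance and solving a weighted least squares problem, with fresh samples each time. Their bound has an extra term that decays geometrically in the number of rounds. The number of rounds therefore grows logarithmically with the condition number of $\Sigma_*$.

Are these rounds necessary? With exact access to the data, one can store a batch and reuse it, and Chen and Banerjee [2] analyze AltMin without resampling. We show that the answer changes when samples are quantized or privatized. The encoders may be arbitrary, and the estimator may use unlimited time and memory. Nevertheless, a round can multiply the information about $\mathbf w_*$ only by a factor that is independent of the noise level.

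This holds even for $d=1$, where we give a matching protocol. In that case one round suffices if $\Sigma_*$ is known, so the rounds are caused entirely by the unknown covariance.

**Related work.** Standard lower bounds for distributed estimation [3, 4] limit the information in a message in terms of the noise level. They do not distinguish numbers of rounds, and they become vacuous as the smallest noise eigenvalue vanishes. We use the van Trees inequality as in [4], but we compare the information in a message with the information *already collected*.

Smith, Thakurta and Upadhyay [5] asked how much interaction locally private learning needs, and proved lower bounds for restricted oracles. Dagan and Feldman [6] separate one round from many for linear models. Joseph, Mao and Roth [7] separate $k$ from $k+1$ sequential rounds using pointer chasing. We know of no earlier tight bound, for a growing number of rounds and arbitrary encoders, in Gaussian regression. The lower bounds for high-precision regression in [8, 9] restrict the total memory to be at most quadratic in the dimension, whereas our estimator keeps every message.

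Several ingredients come from elsewhere. High moments of random projections are used in [8]. Lemma 8 is a local form of Glaeser's inequality [10]. Lemma 10 is an inequality of Fefferman–Phong type [11] with explicit dependence on dimension, proved by frequency splitting in the manner of Chemin and Xu [12]. Our upper bounds combine recursive preconditioning [13] with multiscale phase estimation [14]; see [15] for related localization in distributed mean estimation.

**Notation.** $C$ and $c$ are positive universal constants that may change between occurrences. Logarithms are natural. For $\kappa\ge3$, let $\mathcal C_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq3I\}$. For a density $\rho$ with $\sqrt\rho\in H^1$, its Fisher information is $\mathcal I(\rho)=4\int\|\nabla\sqrt\rho\|_2^2$.

## 2 Rounds for the Pooled Model

Samples are i.i.d. with
$$\mathbf y=X\mathbf w_*+\boldsymbol\eta,\qquad \mathbf w_*\in[-1,1]^d,\qquad \Sigma_*\in\mathcal C_\kappa .$$
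The entries of $X$ are independent $\mathcal N(0,1)$ variables, and $\boldsymbol\eta\sim\mathcal N(0,\Sigma_*)$ is independent of $X$. When $d=1$ we write $\mathbf x$ and $w_*$.

A **$(T,n,B)$-protocol** draws $n$ fresh samples in each of $T$ rounds. Each sample is separately mapped to one of at most $2^B$ messages. The map may be randomized. It may depend on the sample's index, on public randomness, and on all messages from earlier rounds. The estimate is any function of the messages and the public randomness.

Our hard instances have one output whose noise is almost determined by the others. Put $D=m-1$ and $\sigma^2=3/\kappa$. For $\beta\in\mathbb R^D$ with $\|\beta\|_2\le1$, let $\Sigma_\beta$ be the covariance of
$$\boldsymbol\eta=(\mathbf a,\ \langle\mathbf a,\beta\rangle+\sigma\zeta),\qquad(\mathbf a,\zeta)\sim\mathcal N(0,I_m).\tag{1}$$
Two eigenvalues of $\Sigma_\beta$ have product $\sigma^2$ and sum at most $3$, and the rest equal $1$. Hence $\Sigma_\beta\in\mathcal C_\kappa$. Also $\operatorname{tr}\Sigma_\beta^{-1}\ge(\Sigma_\beta^{-1})_{mm}=\kappa/3$.

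### 2.1 Lower Bound

**Theorem 1 (Lower bound).** *Let $m\ge17$ and $Q=C\,2^{12B/m}$. For all $d,n,T\ge1$ and $\kappa\ge3$, every $(T,n,B)$-protocol satisfies*
$$\sup_{\mathbf w_*,\ \Sigma_*=\Sigma_\beta}\mathbb E\|\widehat{\mathbf w}-\mathbf w_*\|_2^2\ \ge\ \frac{d}{12m^2}\Big(1+\frac{Qn}{m}\Big)^{-T}.$$

**Remarks.** The right side does not depend on $\kappa$, while the MLE rate on these instances is $O(d/(n\kappa))$. The factor $Q$ remains constant even when the encoder keeps a constant number of bits for every output.

The bound applies to $s$-sparse coefficients with $d$ replaced by $s$. It also applies to seemingly unrelated regressions, which contain the pooled model as the case of equal coefficient vectors.

The theorem follows by iterating the next lemma. Take $d=1$ and an encoder whose message $M$ has probability $p_M(w,\beta)$. Define
$$I_\beta=\sum_M\frac{\|\nabla_\beta p_M\|_2^2}{p_M},\qquad I_w=\sum_M\frac{(\partial_wp_M)^2}{p_M}.$$

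**Lemma 2 (One message).** *Let $m\ge17$. For every $B$-bit encoder, every $w$, every $\sigma>0$, and every density $\rho$ supported in the unit ball with $\sqrt\rho\in H^1(\mathbb R^D)$,*
$$\int I_\beta\,\rho\,d\beta\le\frac Qm\,\mathcal I(\rho),\qquad\int I_w\,\rho\,d\beta\le2m+\frac Qm\,\mathcal I(\rho).$$

No pointwise bound independent of $\sigma$ is possible: an encoder that guesses $(w,\beta)$ correctly can obtain information of order $\sigma^{-2}$. We prove that an encoder can be so informative only on a set that is thin at every location and scale. A density with small Fisher information cannot put much mass on such a set.

For the family (1), the power of $n$ in Theorem 1 is exact.

**Claim 3.** *Fix $m$ and $T$, and let $d=1$ and $n\ge2$. Some $(T,n,1)$-protocol has mean squared error at most $C_{m,T}\big[(n^{-1}\log^3n)^T+\sigma^2n^{-1}\log^3n\big]$ for all $w_*$ and $\Sigma_*=\Sigma_\beta$.*

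Thus for fixed $m\ge17$ and $T$, and $\kappa\ge n^{T-1}$, the minimax error of one-bit protocols on this family is $n^{-T+o(1)}$. Up to logarithms, this gain of $n$ per round is the contraction found for AltMin in the proof of [1, Lemma 3].

### 2.2 Matching Upper Bound

From now on $d=1$. We call a protocol *efficient* if
$$\mathbb E(\widehat w-w_*)^2\le\frac{C_0}{n\operatorname{tr}\Sigma_*^{-1}}\qquad\text{for all }w_*\in[-1,1],\ \Sigma_*\in\mathcal C_\kappa .$$
Here $C_0$ is a fixed, sufficiently large universal constant. The benchmark is the MLE on one batch.

**Lemma 4 (Known covariance).** *Suppose a matrix $\widehat\Sigma\succeq\Sigma_*$ is given. Let $0<\varepsilon\le1$ and $n\varepsilon^2\ge C\log^2(m\kappa)$. Some $(1,n,1)$-protocol has mean squared error at most $C/(n\varepsilon^2\operatorname{tr}\widehat\Sigma^{-1})$. It is also $\varepsilon$-locally private in the sense of Section 3.*

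Algorithm 1 learns a suitable $\widehat\Sigma$. It alternates between whitening the samples before they are encoded and re-estimating their covariance.

> **Algorithm 1** (parameter $\alpha\le1/16$)
>
> 1. Set $S_0=5I_{2m}$ and $t_0=\lceil\log(15\kappa)/\log(1/(8\alpha))\rceil$.
> 2. For $t=0,\dots,t_0-1$, using fresh samples:
>    - Each encoder forms $\mathbf v=S_t^{-1/2}(\mathbf x,\mathbf y)$ and $\bar{\mathbf v}=\mathbf v\,\mathbf 1\{\|\mathbf v\|_2^2\le24m\}$.
>    - From their messages, compute an estimate $\widehat H_t$ of $\mathbb E\,\bar{\mathbf v}\bar{\mathbf v}^T$, as specified in Appendix B.
>    - Set $S_{t+1}=4S_t^{1/2}(\widehat H_t+\alpha I)S_t^{1/2}$. If this is not positive definite, output $0$.
> 3. With $S=S_{t_0}$, apply Lemma 4 to $\widehat\Sigma=S_{yy}-S_{yx}S_{xx}^{-1}S_{xy}$.

**Theorem 5 (Round complexity).** *Let $d=1$, $m\ge17$, $\kappa\ge m^2$, $B\ge10m$ and $n\ge C(m+\log^2\kappa)$. The least $T$ for which an efficient $(T,n,B)$-protocol exists is*
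$$\Theta\Big(1+\frac{\log\kappa}{\log(n/m)+B/m}\Big),$$
*and Algorithm 1 attains this order. If $\Sigma_*$ is known, $T=B=1$ suffices.*

## 3 Rounds under Local Privacy

Here we allow samples to be reused. There are $N$ users with one sample each. In every round, all users simultaneously send messages from finite alphabets of any size. A message is drawn from a law that depends on the user's sample, the previous rounds and public randomness.

Given a transcript, let $f_i(z)$ be the product of the probabilities of user $i$'s messages when that user holds $z$. The protocol is **$\varepsilon$-locally private** if $f_i(z)\le e^\varepsilon f_i(z')$ for all $i,z,z'$ and all transcripts of any number of rounds.

**Theorem 6 (Locally private protocols).** *Let $d=1$, $m\ge17$ and $0<\varepsilon\le1$. Every $\varepsilon$-locally private protocol with $T$ rounds satisfies*
$$\sup_{w_*,\ \Sigma_*=\Sigma_\beta}\mathbb E(\widehat w-w_*)^2\ge\frac1{12m^2}\Big(1+\frac{CN\varepsilon^2}{m}\Big)^{-T}.$$
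*If also $N\varepsilon^2\ge Cm^{24}\log^4\kappa$, then the number of rounds needed for error $C_0/(N\varepsilon^2\operatorname{tr}\Sigma_*^{-1})$ throughout $\mathcal C_\kappa$ is*
$$\Theta\Big(1+\frac{\log\kappa}{\log(N\varepsilon^2)}\Big).$$
*Under the same condition, one round suffices if $\Sigma_*$ is known.*

## 4 Conclusions

Under quantization or local privacy, an unknown noise covariance can force many rounds of adaptation even when the target is one scalar. We determined their number up to constants in the ranges above. Our upper bounds cover only $d=1$, and we have not optimized the exponents $12$ and $24$. The $B$-bit lower bound assumes fresh samples, as in [1]. Extending it to reused samples remains open.

## A Technical Lemmas

Throughout this appendix, $D=m-1\ge16$ and $\mathbf a\sim\mathcal N(0,I_D)$. Let $q=2\lfloor D/16\rfloor$, so $q$ is even and $D/16\le q\le D/8$. We write $\mathcal B_r$ for a ball of radius $r$ in $\mathbb R^D$, $|E|$ for the volume of a set $E$, and $\varphi_h$ for the $\mathcal N(0,h^2)$ density.

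We use the following theorem of [16]. If $Y_j$ are independent vectors in $\mathbb R^D$ and $\mathsf M(\cdot)$ denotes the essential supremum of the density, then
$$\mathsf M\Big(\sum_jY_j\Big)^{-2/D}\ge e^{-1}\sum_j\mathsf M(Y_j)^{-2/D}.\tag{2}$$

**Lemma 7.** *Let $\nu$ be a probability density on $\mathbb R^D$ bounded by $1/|\mathcal B_r|$, and let $|g|\le\nu$. For any $h>0$ and $b\in\mathbb R$, the variable*
$$G=\int g(\beta)\,\varphi_h'''(\langle\mathbf a,\beta\rangle-b)\,d\beta$$
*satisfies $(\mathbb EG^q)^{1/q}\le7r^{-4}$.*

*Proof.* The Fourier transform of $\varphi_h'''$ has modulus at most $|\xi|^3$. Apply Fourier inversion to each of the $q$ factors and integrate over $\mathbf a$ first. This gives
$$\mathbb EG^q\le(2\pi)^{-q}\int_{\mathbb R^q}\prod_j|\xi_j|^3\ \mathbb E\exp\Big(-\tfrac12\Big\|\sum_j\xi_j\beta_j\Big\|_2^2\Big)d\xi,$$
where the $\beta_j$ are independent with density $\nu$.

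By (2), the density of $\sum_j\xi_j\beta_j/\|\xi\|_2$ is at most $e^{D/2}/|\mathcal B_r|$. Its norm is therefore below $tr/\sqrt e$ with probability at most $t^D$. So the inner expectation is at most
$$\int_0^1Dt^{D-1}\exp\big(-t^2r^2\|\xi\|_2^2/(2e)\big)\,dt.$$
Since $\int|x|^3e^{-\lambda x^2/2}dx=4/\lambda^2$, we obtain
$$\mathbb EG^q\le\Big(\frac{2e^2}{\pi r^4}\Big)^q\frac D{D-4q}\le(7r^{-4})^q.\qquad\square$$

**Lemma 8.** *If $P\in C^3(\mathbb R)$ is nonnegative and $\ell>0$, then, with $0/0=0$,*
$$\frac{P'(0)^2}{P(0)}\le\frac8{\ell^2}\big(P(-\ell)+P(0)+P(\ell)\big)+2\int_{-\ell}^\ell|P'''|.$$

*Proof.* If $P(0)=0$ then $P'(0)=0$, so assume $P(0)>0$. Set
$$L=\frac{2P(0)+|P(\ell)-2P(0)+P(-\ell)|}{\ell^2}+\int_{-\ell}^\ell|P'''|.$$
The second difference quotient is a value of $P''$ on $[-\ell,\ell]$, so $|P''|\le L$ on that interval. Take $h=\sqrt{2P(0)/L}\le\ell$. Taylor's theorem and nonnegativity give $0\le P(0)-h|P'(0)|+Lh^2/2$. Hence $P'(0)^2\le2LP(0)$. $\square$

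Now let $\omega$ be a random element independent of $\mathbf a$. Let $F_M(\omega,\mathbf a,b)$ be at most $2^B$ nonnegative functions that sum to one. Assume they are smooth in $b$, with each derivative uniformly bounded. Let $u$ be either a coordinate of $\mathbf a$ or a standard normal function of $\omega$. Define
$$V_u(\beta)=\sum_M\frac{\big(\mathbb E[u\,\partial_bF_M(\omega,\mathbf a,\langle\mathbf a,\beta\rangle)]\big)^2}{\mathbb E\,F_M(\omega,\mathbf a,\langle\mathbf a,\beta\rangle)}.$$

**Lemma 9.** *Let $Q_0=C2^{12B/m}$. For every $v>0$ and every ball $\mathcal B_R$, with any center,*
$$\frac{|\mathcal B_R\cap\{V_u>v\}|}{|\mathcal B_R|}\le\Big(\frac{Q_0}{vR^2}\Big)^{D/3}.\tag{3}$$

*Proof.* If the center is $\beta_0$, replace $F_M$ by $F_M(\omega,\mathbf a,\langle\mathbf a,\beta_0\rangle+Rb)$. This replaces $V_u(\beta)$ by $R^2V_u(\beta_0+R\beta)$, so it suffices to treat the unit ball at the origin. Let the set in (3) have volume $|\mathcal B_r|$, where we may assume $0<r\le1$. Let $\nu$ be the uniform density on this set.

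Fix a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For $k\in\mathbb Z$ put
$$F_{M,k}=F_M\,\chi(b-k),\qquad P_{M,k}(\tau;\beta)=\mathbb E\,F_{M,k}(\omega,\mathbf a,\langle\mathbf a,\beta\rangle+\tau u).$$
Primes denote derivatives in $\tau$. By Cauchy–Schwarz,
$$V_u(\beta)\le\sum_{M,k}\frac{P_{M,k}'(0;\beta)^2}{P_{M,k}(0;\beta)}.\tag{4}$$

We first bound third derivatives. Fix $k$ and $\tau$, and set
$$g_M=\nu\cdot\operatorname{sign}P_{M,k}'''(\tau;\cdot),\qquad G_M(b)=\int g_M(\beta)\,\varphi_h'''(\langle\mathbf a,\beta\rangle+\tau u-b)\,d\beta.$$
For each $b$, Lemma 7 gives $\|G_M(b)\|_{L^q}\le7r^{-4}$. Indeed, if $u=a_j$ we translate $g_M$ by $\tau\mathbf e_j$, and otherwise we condition on $\omega$.

Convolving $F_{M,k}$ with $\varphi_h$ in $b$ and using dominated convergence,
$$\sum_M\int|P_{M,k}'''(\tau;\beta)|\,\nu\,d\beta=\lim_{h\to0}\int_{k-1}^{k+1}\mathbb E\Big[u^3\sum_MF_{M,k}(\omega,\mathbf a,b)\,G_M(b)\Big]db.$$
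Since $\sum_MF_{M,k}\le1$, the inner sum has modulus at most $\max_M|G_M(b)|$. This maximum has $L^q$ norm at most $2^{B/q}\cdot7r^{-4}$. Using $q\ge2$ and $\mathbb Eu^6=15$, we get
$$\sum_M\int|P_{M,k}'''(\tau;\beta)|\,\nu\,d\beta\le A:=55\cdot2^{B/q}r^{-4}.\tag{5}$$

Next, for $|\tau|\le1$ and $\|\beta\|_2\le1$, the variable $\langle\mathbf a,\beta\rangle+\tau u$ is a centered Gaussian with variance at most $4$. Hence
$$\sum_MP_{M,k}(\tau;\beta)\le C(1+|k|)^{-6}.\tag{6}$$

Apply Lemma 8 to each term of (4) with $\ell_k=A^{-1/3}(1+|k|)^{-2}\le1$. By (5) and (6),
$$v\le\int V_u\,\nu\,d\beta\le\sum_k\Big(\frac{C}{\ell_k^2(1+|k|)^6}+4\ell_kA\Big)\le CA^{2/3}\le Q_0r^{-3}.$$
The last step uses $2/(3q)\le12/m$ and $r\le1$. Thus $r^D\le(Q_0/v)^{D/3}$. $\square$

**Lemma 10.** *If a measurable $V\ge0$ satisfies (3) for all balls and all $v>0$, then every density $\rho$ with $\sqrt\rho\in H^1(\mathbb R^D)$ satisfies*
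$$\int V\rho\le125\,Q_0D^{-2}\,\mathcal I(\rho).$$

*Proof.* Let $p=D/3\ge4$ and $E_v=\{V>v\}$. Let $\mathcal P_s$ denote convolution with $\mathcal N(0,s^2I_D)$. Norms of functions in this proof are $L^2$ norms.

This Gaussian is a mixture of uniform laws on centered balls of radius $s\sqrt Y$, where $Y\sim\chi^2_{D+2}$. Moreover $\mathbb EY^{-p}\le(D+2-2p)^{-p}\le p^{-p}$. So (3) gives $\mathcal P_s\mathbf 1_{E_v}\le(Q_0/(pvs^2))^p$ everywhere. By Jensen's inequality, for any $g\in L^2$,
$$\|\mathbf 1_{E_v}\mathcal P_sg\|^2\le\int g^2\,\mathcal P_s\mathbf 1_{E_v}\le\Big(\frac{Q_0}{pvs^2}\Big)^p\|g\|^2.$$
A function $f$ with Fourier support in $\{\|\xi\|_2^2\le L\}$ equals $\mathcal P_sg$ for some $g$ with $\|g\|^2\le e^{s^2L}\|f\|^2$. Taking $s^2=p/L$ gives
$$\|\mathbf 1_{E_v}f\|\le(L/L_v)^{p/2}\|f\|,\qquad L_v=\frac{p^2v}{eQ_0}.\tag{7}$$

Decompose $\psi=\sqrt\rho$ as $\psi_{\rm hi}+\sum_{j\ge0}\psi_j$. Here $\psi_{\rm hi}$ has the frequencies with $\|\xi\|_2^2>L_v$, and $\psi_j$ has those with $2^{-j-1}L_v<\|\xi\|_2^2\le2^{-j}L_v$. By (7), $\|\mathbf 1_{E_v}\psi_j\|\le4^{-j}\|\psi_j\|$. The triangle inequality and Cauchy–Schwarz give
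$$\int_{E_v}\rho\le\frac73\Big(\|\psi_{\rm hi}\|^2+\sum_j4^{-j}\|\psi_j\|^2\Big)\le10\int\min\Big\{1,\frac{\|\xi\|_2^4}{L_v^2}\Big\}|\widehat\psi(\xi)|^2d\xi,$$
where $\widehat\psi$ is the unitary Fourier transform.

Integrate over $v>0$, using $\int_0^\infty\min\{1,v_0^2/v^2\}\,dv=2v_0$. The result is
$$\int V\rho\le20eQ_0p^{-2}\|\nabla\psi\|^2=45e\,Q_0D^{-2}\,\mathcal I(\rho).\qquad\square$$

## B Proofs of Claims from Section 2

*Proof of Lemma 2.* Let $f_M(\mathbf x,\mathbf y)$ be the probability that the encoder sends $M$. Fix $w$, write $\mathbf x=(\mathbf x',x_m)$, and define
$$F_M(\mathbf x,\mathbf a,b)=\mathbb E_\zeta\,f_M\big(\mathbf x,\ w\mathbf x+(\mathbf a,b+\sigma\zeta)\big).$$
Since $\sigma>0$, these functions meet the assumptions of Lemma 9 with $\omega=\mathbf x$. We have $p_M(w,\beta)=\mathbb EF_M(\mathbf x,\mathbf a,\langle\mathbf a,\beta\rangle)$, so
$$I_\beta=\sum_{j=1}^DV_{a_j}.$$

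Put $\mathbf c=(-\beta,1)$. Changing the coefficient to $w+\tau$ gives
$$p_M(w+\tau,\beta)=\mathbb E_{\mathbf x}\,\mathbb E_{\mathbf a\sim\mathcal N(\tau\mathbf x',I)}F_M\big(\mathbf x,\mathbf a,\langle\mathbf a,\beta\rangle+\tau\langle\mathbf c,\mathbf x\rangle\big).$$
Differentiating at $\tau=0$,
$$\partial_wp_M=\mathbb E[\langle\mathbf a,\mathbf x'\rangle F_M]+\sum_{j=1}^mc_j\,\mathbb E[x_j\,\partial_bF_M].$$
Now $\mathbb E\langle\mathbf a,\mathbf x'\rangle^2=D$ and $\|\mathbf c\|_2^2\le2$. Cauchy–Schwarz therefore yields
$$I_w\le2D+4\sum_{j=1}^mV_{x_j}.$$
Apply Lemmas 9 and 10 to each $V_{a_j}$ and $V_{x_j}$. $\square$

*Proof of Theorem 1.* Condition on the public randomness, and first let $d=1$. Draw $w$ and the coordinates of $\sqrt D\beta$ independently from the density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$.

Let $\Pi_t$ be the transcript after $t$ rounds and $L_t$ the joint density of $(w,\beta,\Pi_t)$. Define
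$$J_t=\mathbb E\|\nabla_\beta\log L_t\|_2^2,\qquad J_t^w=\mathbb E(\partial_w\log L_t)^2.$$
Every possible transcript has a smooth positive likelihood. So the conditional density $\rho_t$ of $\beta$ given $(w,\Pi_t)$ has $\sqrt{\rho_t}\in H^1$, and $J_t=\mathbb E\,\mathcal I(\rho_t)$.

Given $(w,\beta,\Pi_t)$, the next $n$ messages are independent and their scores have mean zero. Their Fisher informations therefore add to $J_t$ and $J_t^w$. Given $(w,\Pi_t)$, their encoders are fixed, so Lemma 2 applies with $\rho=\rho_t$. With $\theta=Qn/m$, we get
$$J_{t+1}\le(1+\theta)J_t,\qquad J_{t+1}^w\le J_t^w+2mn+\theta J_t.\tag{8}$$
Since $J_0\le\pi^2m^2$, $J_0^w=\pi^2$ and $Q\ge1$,
$$J_T^w\le\pi^2+2mnT+\pi^2m^2\big((1+\theta)^T-1\big)\le12m^2(1+\theta)^T.$$
Integration by parts in $w$ gives $\mathbb E[(\widehat w-w)\,\partial_w\log L_T]=1$. By Cauchy–Schwarz, $\mathbb E(\widehat w-w)^2\ge1/J_T^w$. This is the van Trees inequality.

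For general $d$, draw the coordinates of $\mathbf w_*$ independently from the same prior. Condition on all but one of them. The other columns of $X$ can then be treated as private randomness of the encoders, and the bound for $d=1$ applies. Summing over coordinates completes the proof. $\square$

*Proof of Claim 3.* We maintain estimates $w_t\in[-1,1]$ and $\beta_t$ in the unit ball, each with error at most $r_t$. Start from zero estimates and $r_0=1$.

The residual $R=\langle(-\beta_t,1),\mathbf y-w_t\mathbf x\rangle$ is a centered Gaussian with standard deviation at most $C(r_t+\sigma)$. If $\mathbf y'$ denotes the first $D$ outputs, then
$$\mathbb E[x_mR]=w_*-w_t,\qquad\mathbb E[\mathbf y'R]=\beta-\beta_t-w_*(w_*-w_t)\beta_t.$$
These $m$ moments determine $(w_*,\beta)$ through a $C$-Lipschitz map.

Assign $\lfloor n/m\rfloor$ samples to each moment. Each encoder clips its product at $\pm C(r_t+\sigma)\log n$ and rounds it randomly, without bias, to one of these two endpoints. The clipping bias is $O((r_t+\sigma)/n)$. Solve for the parameters and project onto their ranges. By Hoeffding's inequality, except with probability $C_{m,T}n^{-T}$, we may take
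$$r_{t+1}=\lambda(r_t+\sigma),\qquad\lambda=C_{m,T}\,n^{-1/2}\log^{3/2}n.$$
For large $n$ we have $\lambda\le1/2$, and then $r_T\le\lambda^T+2\lambda\sigma$. The loss is bounded, so failures and small $n$ are absorbed in $C_{m,T}$. $\square$

*Proof of Lemma 4.* Let $W=\widehat\Sigma^{-1}$ and $h_j=2^j(\operatorname{tr}W)^{-1/2}$. Let $L\ge0$ be the first index with $h_L\ge1$. Since $\operatorname{tr}W\le m\kappa$, we have $L\le C\log(m\kappa)$.

Each encoder computes $z=\mathbf x^TW\mathbf y/\mathbf x^TW\mathbf x$. Given $\mathbf x$, this is Gaussian with mean $w_*$ and variance at most $1/\mathbf x^TW\mathbf x$. By the Paley–Zygmund inequality, $\mathbf x^TW\mathbf x\ge\frac12\operatorname{tr}W$ with probability at least $1/12$. Hence
$$\mathbb Ee^{iz/h_j}=c_je^{iw_*/h_j}\qquad\text{for a real }c_j\ge1/(12e).$$

Assign half the samples to $j=0$, and split the rest evenly among $j=1,\dots,L$. At scale $j$, half the encoders send a random sign with mean $\tanh(\varepsilon/2)\cos(z/h_j)$. The other half use the sine. These signs are $\varepsilon$-private.

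Let $Z_j$ be the complex number formed from the two averages. Its angle $\vartheta_j\in(-\pi,\pi]$ relative to $e^{iw_*/h_j}$ satisfies $|\vartheta_j|\le\pi|Z_j-\mathbb EZ_j|/|\mathbb EZ_j|$. Thus $\mathbb E\vartheta_0^2\le C/(n\varepsilon^2)$. By Hoeffding's inequality, all $|\vartheta_j|\le1/2$ except with probability
$$C(L+1)e^{-cn\varepsilon^2/(L+1)}\le\frac1{n\varepsilon^2m\kappa}\le\frac{h_0^2}{n\varepsilon^2}.$$

Set $\widehat w_{L+1}=0$. For $j=L,\dots,0$, let $\widehat w_j$ be the point nearest to $\widehat w_{j+1}$ for which $e^{i\widehat w_j/h_j}$ has the argument of $Z_j$. Such points are $2\pi h_j$ apart. On the good event, induction gives $|\widehat w_{j+1}-w_*|\le h_j$ and hence $\widehat w_j=w_*+h_j\vartheta_j$. Output $\widehat w_0$ clipped to $[-1,1]$. Its mean squared error is at most $Ch_0^2/(n\varepsilon^2)$. $\square$

*Proof of Theorem 5.* By Theorem 1, an efficient protocol has
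$$(1+Qn/m)^T\ge\frac{n\kappa}{36C_0m^2}\ge\frac{\sqrt\kappa}{36C_0}.$$
Also $\log(1+Qn/m)\le C(\log(n/m)+B/m)$ and $T\ge1$. This proves the lower bound. The statement for known $\Sigma_*$ is Lemma 4 with $\varepsilon=1$.

For the upper bound, let $K$ be the covariance of $(\mathbf x,\mathbf y)$. Its quadratic form at $(\mathbf p,\mathbf q)$ is $\|\mathbf p+w_*\mathbf q\|_2^2+\mathbf q^T\Sigma_*\mathbf q$. Hence $(3\kappa)^{-1}I\preceq K\preceq5I$.

Condition on the past and suppose $K\preceq S_t$. Then $H_t=\mathbb E\,\mathbf v\mathbf v^T\preceq I$, so truncation occurs with probability at most $1/12$. By Cauchy–Schwarz and the Gaussian fourth moment, truncation removes at most half the variance in any direction. Thus
$$\tfrac12H_t\preceq\bar H_t:=\mathbb E\,\bar{\mathbf v}\bar{\mathbf v}^T\preceq H_t.\tag{9}$$

Let $\Delta=21\cdot2^{-B/(2m)}\le1$. Each encoder takes an independent public $U$, uniform on $[-\Delta/2,\Delta/2]^{2m}$, and sends the point of $\Delta\mathbb Z^{2m}$ nearest to $\bar{\mathbf v}+U$. The cells of all possible points lie in a ball of radius $\sqrt{2m}(\sqrt{12}+3\Delta/2)$. Comparing volumes, there are at most $(21/\Delta)^{2m}=2^B$ messages.

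Subtracting $U$ gives $\widetilde{\mathbf v}=\bar{\mathbf v}+U'$, where $U'$ is uniform on the same cube and independent of $\bar{\mathbf v}$. Set
$$\widehat H_t=\frac1n\sum_i\widetilde{\mathbf v}_i\widetilde{\mathbf v}_i^T-\frac{\Delta^2}{12}I,\qquad\gamma=(m/n)^{1/4}\le\frac1{16},\qquad\alpha=\gamma\Delta^2.$$
The vector $(H_t+\Delta^2I)^{-1/2}\widetilde{\mathbf v}$ has sub-Gaussian norm $O(1)$. For such vectors in $\mathbb R^{2m}$ and $C\sqrt{m/n}\le\gamma\le1$, the empirical second moment is within $\gamma$ of its mean in operator norm, except with probability $2e^{-cn\gamma^2}$ [17, Remark 5.40]. Together with (9), this gives
$$\tfrac14H_t-\alpha I\preceq\widehat H_t\preceq\tfrac54H_t+\alpha I,\tag{10}$$
except with probability $2e^{-c\sqrt{nm}}$.

By (10), $K\preceq S_{t+1}\preceq5K+8\alpha S_t$. If (10) holds in every round, then
$$K\preceq S_{t_0}\preceq10K+5(8\alpha)^{t_0}I\preceq11K.$$
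Schur complements are monotone, and that of $K$ is $\Sigma_*$. So $\Sigma_*\preceq\widehat\Sigma\preceq11\Sigma_*$, and Lemma 4 gives error $C/(n\operatorname{tr}\Sigma_*^{-1})$.

Some round fails with probability at most $2t_0e^{-c\sqrt{nm}}\le1/(nm\kappa)$. Any output in $[-1,1]$ then has loss at most $4$, which is absorbed because $\operatorname{tr}\Sigma_*^{-1}\le m\kappa$. Finally, $\log(1/(8\alpha))\ge c(\log(n/m)+B/m)$, so $T=t_0+1$ has the stated order. $\square$

## C Proof of Claims from Section 3

*Proof of Theorem 6.* Use the prior from the proof of Theorem 1. The likelihood of a transcript factors over users. Hence, given the parameters and the past, the next messages are still independent.

Fix the past and one user. Let $f(z)$ be this user's likelihood factor so far, and $f_M(z)$ the factor after the next message $M$. Then $\sum_Mf_M=f$. Let $P$ and $P_M$ be their expectations under $(w,\beta)$. The message has conditional law $P_M/P$. For any partial derivative $\partial$, its Fisher information is the variance of $\partial\log P_M$, which is at most $\sum_M(\partial P_M)^2/(P_MP)$.

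Fix a sample value $z_0$. By privacy,
$$f_M(z)=f_M(z_0)\big(e^{-\varepsilon}+2\sinh(\varepsilon)\,g_M(z)\big)\qquad\text{with }0\le g_M\le1.$$
The Fisher information is therefore at most
$$4e^{2\varepsilon}\sinh^2(\varepsilon)\sum_M\frac{f_M(z_0)}{f(z_0)}\,(\partial\,\mathbb Eg_M)^2.$$
The weights sum to one and do not depend on $(w,\beta)$. Each $(\partial\,\mathbb Eg_M)^2$ is at most the Fisher information of the one-bit encoder that sends $1$ with probability $g_M(z)$. So both bounds of Lemma 2 hold with $B=1$ and an extra factor $C\varepsilon^2$. Thus (8) holds with $n$ replaced by $CN\varepsilon^2$, and the error bound follows as before.

Now let $N\varepsilon^2\ge Cm^{24}\log^4\kappa$. Reaching the target error requires $(1+CN\varepsilon^2/m)^T\ge\kappa/(36C_0)$. Together with $T\ge1$, this gives the lower bound on rounds.

For the upper bound, run Algorithm 1 with $\alpha=(N\varepsilon^2)^{-1/8}/16$. Then $t_0\le C(1+\log\kappa/\log(N\varepsilon^2))$. Reserve half the users for Step 3. Divide the others evenly among the $t_0$ rounds and the entries $j\le k$ of a $2m\times2m$ matrix.

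A user assigned to $(j,k)$ sends one random sign with mean $\tanh(\varepsilon/2)\,\bar v_j\bar v_k/(24m)$. Each user sends only one informative message, so the protocol is $\varepsilon$-private. Rescaled averages give a symmetric unbiased estimate $\widehat H_t$ of $\bar H_t$.

By Hoeffding's inequality, all entries in all rounds are accurate to $\alpha/(2m)$, except with probability
$$Cm^2\log\kappa\cdot\exp\Big(-\frac{cN\varepsilon^2\alpha^2}{m^6\log\kappa}\Big)\le\frac1{N\varepsilon^2m\kappa}.$$
On this event $\|\widehat H_t-\bar H_t\|_2\le\alpha$, so (9) implies (10) in each round. As in the proof of Theorem 5, $\Sigma_*\preceq\widehat\Sigma\preceq11\Sigma_*$, and Lemma 4 gives the target error. If $\Sigma_*$ is known, Lemma 4 applies directly. $\square$
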